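\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}

\begin{document}

\title{On the Average Age of Information of Three Short-Packet Management Schemes: A Restart Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit a point-to-point link on which status updates are generated by a Poisson process, every transmission has the same duration, and decoding errors are independent with a fixed probability less than one. The source holds one update and receives no feedback. Wang, Gu, Chen, Li and Vucetic found the average age of information (AoI) of this link under non-preemption (NP), preemption (PR) and retransmission (RT). We give one short proof of all three expressions, as almost-sure time averages. The stationary AoI is distributed as the wait for the delivery of an update that has not yet been generated. Once the source is able to accept updates, this wait is a fresh copy of the time between deliveries. The average AoI is therefore the reciprocal of the delivery rate, plus the mean residual transmission time in the NP scheme. The proof evaluates no area under the age curve, and uses no second moment, recursion or transform.
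\end{abstract}

\section{Introduction}
A controller that relies on a remote sensor can act only on the last measurement it has decoded. The age of information (AoI), which is the time since that measurement was taken, describes how stale its knowledge is \cite{KYG}. When measurements travel in short packets, the AoI depends both on decoding errors and on what the source does with an update generated during a transmission. Wang \emph{et al.} \cite{Wang} studied three such packet management schemes, called non-preemption (NP), preemption (PR) and retransmission (RT). Their main result is a closed form for the average AoI of each scheme \cite[Eqs. (14), (24), (30)]{Wang}.

Most derivations of such results integrate the age curve between two deliveries, and so need the second moment of the interdelivery time. In \cite{Wang}, this moment comes from a separate recursion for each scheme. The authors of \cite{NYS} treated $M/G/1/1$ queues, using a moment generating function in the preemptive case, and their Theorem~7 already includes the RT expression. The same area decomposition is used for $G/G/1/1$ queues in \cite{SU} and for more general preemption rules in \cite{Akar,Moltafet}. The distribution of the AoI in bufferless systems was obtained by Palm calculus in \cite{KKZ}.

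The shortest earlier argument known to us is that of Talak, Karaman and Modiano \cite{TKM}, given in discrete time in \cite{TTM}. It solves a recursion for the age at generation instants and then integrates the age curve between these instants. For a preemptive server with interarrival time $X$ and service time $S$, this expresses the average AoI through $\E{X}$, $\E{X^2}$, $\E{\min(X,S)}$ and the delivery probability. It can be adapted to all three schemes, after which these quantities must be evaluated and combined. However, the final PR and RT expressions are just the reciprocal of the delivery rate. Can one see this without integrating the age curve at all?

We do so by looking forward in time. The age is large exactly when a fresh update is slow to be delivered. This equivalence is not ours: it was used for the $D/G/1$ queue in \cite{CAG}, and in the form needed here by Cao \cite[Eq. (20)]{Cao} to bound the age in finite first-come-first-served queues. Our observation is that, in the three schemes, the forward wait can be identified exactly by restarting the source.

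The contributions of this paper, all for Poisson generation, a fixed transmission time and independent errors, are as follows. (1) We show that the stationary AoI of each scheme is distributed as a residual blocking time plus an independent interdelivery time. For a preemptive server with Poisson arrivals, this equality in law can also be read from the decomposition in \cite[Sec.~3.1]{KKZ}; here it needs no calculation. (2) We deduce the three expressions of \cite{Wang} by counting deliveries. Compared with \cite{TKM,TTM}, the recursion, the integration of the age curve, the second moment and the truncated mean all disappear. (3) We recover the first-order conditions of \cite{Wang} for the optimal blocklength.

\section{System Model}
\subsection{System Description}
We use the model of \cite{Wang}. A source generates updates according to a Poisson process of rate $\lambda>0$. An update has $N$ bits and is sent in $m$ channel uses of duration $T_u$, so one transmission lasts $M=mT_u>0$. Completed transmissions fail with probability $\varepsilon\in[0,1)$, independently of each other and of the generation times. For a Gaussian channel with signal-to-noise ratio $\gamma$, the value adopted in \cite{Wang} is the normal approximation of \cite{PPV},
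\begin{equation}\label{bler}
\varepsilon=Q\left(\frac{m\ln(1+\gamma)-2N\ln 2}{\sqrt{2m\left(1-(1+\gamma)^{-2}\right)}}\right),
\end{equation}
where $Q$ is the standard Gaussian tail. This particular value matters only in Section III-D.

We attach to each update, as a mark, the outcomes of all its potential transmissions. The input is then a Poisson process with independent and identically distributed (i.i.d.) marks. Besides the strong law of large numbers, we use two textbook facts about such a process \cite{DVJ,Kallenberg}.
\begin{itemize}
\item \emph{Strong Markov property.} The marked points after a finite stopping time, measured from that time, form a copy of the process on $(0,\infty)$ that is independent of the past.
\item \emph{Ergodic theorem.} If $f(t)$ is a fixed nonnegative measurable function of the two-sided process as seen from time $t$, then $T^{-1}\int_0^T f(t)\,dt\to\E{f(0)}$ almost surely as $T\to\infty$.
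\end{itemize}

\subsection{Packet Management Schemes}
The source holds at most one update and has no feedback. An update is \emph{admitted} if its transmission starts, and is \emph{delivered} when it is decoded for the first time.
\subsubsection{NP scheme}
An update generated during a transmission is dropped. Any other update is admitted immediately and sent once.
\subsubsection{PR scheme}
Every update is admitted immediately, aborting any transmission in progress, and is sent at most once.
\subsubsection{RT scheme}
Updates are admitted as in the PR scheme, but each is sent repeatedly, without pause, until the next one replaces it.

We call the source \emph{blocked} while it transmits under the NP scheme, and \emph{open} otherwise. In particular, it is open at the instant a transmission ends, and is always open under the PR and RT schemes. Let $R(t)$ be the remaining blocking time at $t$, with $R(t)=0$ when the source is open.

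\subsection{The Evolution of AoI}
Let $r(t)$ be the generation time of the newest update delivered by time $t$. The instantaneous and average AoI are
\begin{equation}\label{def}
A(t)=t-r(t),\qquad \Delta=\lim_{T\to\infty}\frac1T\int_0^T A(t)\,dt,
\end{equation}
where the system starts with an empty buffer and any finite age. The following three steps apply to all three schemes.

\subsubsection{Stationarity}
Extend the input to the whole time axis. Consider an update that is more than $M$ away from both its neighbors and whose first transmission is marked error-free. It is admitted and delivered regardless of earlier events, and after its delivery these events affect neither the source nor the AoI. Since $\varepsilon<1$, such updates almost surely occur arbitrarily far in the past and in the future. Those in the past define the system on the whole axis as a time-invariant function of the input. Those in the future make this stationary system agree, after a finite time, with the one started empty. We may thus work with the stationary system, and the ergodic theorem gives
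\begin{equation}\label{erg}
\Delta=\E{A(0)}\quad\text{almost surely.}
\end{equation}

\subsubsection{Restart}
Let $Y$ denote the time that an initially empty source takes to make its first delivery. Suppose that the source is open at a finite stopping time $\tau$. It then treats the updates generated after $\tau$ exactly as an empty source would. Indeed, under NP it is empty, and under PR and RT the first such update removes whatever it holds. By the strong Markov property, \emph{the time from $\tau$ to the first delivery of an update generated after $\tau$ is a copy of $Y$, independent of the past.}

At a delivery instant the source is open and holds no undelivered update. Hence the times between deliveries are i.i.d. copies of $Y$. By the strong law, the long-run number of deliveries per unit time is
\begin{equation}\label{rate}
\mu=1/\E{Y}.
\end{equation}

\subsubsection{Looking forward}
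Let $J$ be the first time at which an update generated after time $0$ is delivered. For every $x\ge0$,
\begin{equation}\label{dual}
A(x)\ge x\iff r(x)\le 0\iff J>x .
\end{equation}
By stationarity, $\Pr\{A(0)\ge x\}=\Pr\{J>x\}$ for all $x\ge0$, so $A(0)$ and $J$ have the same law.

Now put $R=R(0)$. This is a stopping time because it is known at time $0$. The updates generated in $(0,R)$ are dropped, and the source is almost surely open at $R$. Restarting at $\tau=R$ shows that $J-R$ is a copy of $Y$ independent of $R$. Thus
\begin{equation}\label{law}
A(0)\overset{d}{=}R+Y,
\end{equation}
with independent terms on the right. Taking expectations and using (\ref{erg}) and (\ref{rate}), we obtain, almost surely,
\begin{equation}\label{main}
\boxed{\ \Delta=\frac1\mu+\E{R}.\ }
\end{equation}

\section{Performance Analysis of Average AoI}
In this section, we apply (\ref{main}) to each scheme. An admitted update is delivered either by the next admission or never, so $\mu$ is the admission rate times the long-run fraction of admitted updates that are delivered. In each scheme the delivery indicators of successive admitted updates are i.i.d., and the strong law identifies this fraction with the delivery probability $q$. The resulting expressions hold almost surely for all $\lambda>0$, $M>0$ and $0\le\varepsilon<1$.

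\subsection{Non-Preemption Scheme}
Consecutive admissions are separated by one transmission and a fresh exponential wait. They therefore occur at rate $1/c$, where $c=M+1/\lambda$. Delivery depends only on the mark of the admitted update, so $q=1-\varepsilon$ and $\mu=(1-\varepsilon)/c$.

After each admission, $R(t)$ falls from $M$ to $0$ at unit speed, which adds $M^2/2$ to its integral. The ergodic theorem then gives $\E{R}=M^2/(2c)$, as in the usual residual-time argument for the $M/G/1$ queue \cite{BG}. By (\ref{main}),
\begin{align}
\Delta_{NP}&=\frac{c}{1-\varepsilon}+\frac{M^2}{2c}\label{NP0}\\
&=\frac{\left(M+\frac1\lambda\right)(1+\varepsilon)}{2(1-\varepsilon)}
+\frac{1}{2\lambda^2\left(M+\frac1\lambda\right)}+M.\label{NP}
\end{align}
The second line uses $M^2=2Mc-c^2+\lambda^{-2}$ and is \cite[Eq. (14)]{Wang}.

\subsection{Preemption Scheme}
Here $R=0$ and admissions occur at rate $\lambda$. An update is delivered exactly when the following generation gap is at least $M$ and its transmission is error-free. Different updates involve different gaps and marks, so these events are independent, with probability $q=(1-\varepsilon)e^{-\lambda M}$. By (\ref{main}),
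\begin{equation}\label{PR}
\Delta_{PR}=\frac1{\lambda q}=\frac{1}{\lambda e^{-\lambda M}(1-\varepsilon)},
\end{equation}
which is \cite[Eq. (24)]{Wang}.

\subsection{Retransmission Scheme}
Only $q$ changes from the PR scheme. An update whose first error-free transmission is the $k$th is delivered exactly when the following generation gap is at least $kM$. Hence
\begin{equation}
q=\sum_{k\ge1}(1-\varepsilon)\varepsilon^{k-1}e^{-\lambda kM}
=\frac{(1-\varepsilon)e^{-\lambda M}}{1-\varepsilon e^{-\lambda M}},
\end{equation}
and (\ref{main}) gives
\begin{equation}\label{RT}
\Delta_{RT}=\frac1{\lambda q}=\frac{1-\varepsilon e^{-\lambda M}}{\lambda e^{-\lambda M}(1-\varepsilon)}.
\end{equation}
This is \cite[Eq. (30)]{Wang}, and the proof of the three expressions is complete.

\subsection{Optimal Packet Blocklength}
As in \cite{Wang}, regard $m$ as a positive real variable, and let $\varepsilon'$ be the derivative of (\ref{bler}) with respect to $m$. The derivative of the average AoI vanishes at any interior minimizer. For the NP scheme, differentiating (\ref{NP}) gives the condition
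\begin{equation}
T_u\left(\frac{1+\varepsilon}{2(1-\varepsilon)}+1\right)+\frac{c\,\varepsilon'}{(1-\varepsilon)^2}=\frac{T_u}{2\lambda^2c^2}.
\end{equation}
For the other two schemes, we take logarithmic derivatives of $\lambda\Delta_{PR}=e^{\lambda M}/(1-\varepsilon)$ and $\lambda\Delta_{RT}-1=(e^{\lambda M}-1)/(1-\varepsilon)$. The respective conditions are
\begin{align}
\lambda T_u(1-\varepsilon)+\varepsilon'&=0,\\
\lambda T_u(1-\varepsilon)+\varepsilon'\left(1-e^{-\lambda M}\right)&=0.
\end{align}
These three necessary conditions are \cite[Eqs. (31), (33), (34)]{Wang}.

\section{Numerical Results}
Simulations of the three schemes are reported in \cite{Wang}. To illustrate the two terms of (\ref{main}), Table~\ref{tab} evaluates (\ref{NP0}), (\ref{PR}) and (\ref{RT}) at a fixed blocklength.

\begin{table}[h]
\centering
\caption{Average AoI from the closed forms, $M=1$, $\varepsilon=0.2$}\label{tab}
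\begin{tabular}{c|ccc|c|c}
\hline
$\lambda$ & $1/\mu$ (NP) & $\E{R}$ (NP) & $\Delta_{NP}$ & $\Delta_{PR}$ & $\Delta_{RT}$\\
\hline
0.25 & 6.250 & 0.100 & 6.350 & 6.420 & 5.420\\
0.5 & 3.750 & 0.167 & 3.917 & 4.122 & 3.622\\
1 & 2.500 & 0.250 & 2.750 & 3.398 & 3.148\\
2 & 1.875 & 0.333 & 2.208 & 4.618 & 4.493\\
\hline
\end{tabular}
\end{table}

The RT scheme is best at the two lower rates and the NP scheme at the two higher ones, in line with the trend observed in \cite{Wang}. Equation (\ref{main}) explains why. Retransmission adds deliveries without blocking the source, so RT is never worse than PR. As $\lambda\to\infty$, however, both preemptive schemes abort almost every transmission, and their delivery rates tend to zero. The NP delivery rate instead increases to $(1-\varepsilon)/M$, while the blocking term stays below $M/2$.

\section{Conclusions}
In this paper, we gave a common proof of the average AoI expressions of \cite{Wang} for the NP, PR and RT schemes, under Poisson generation, a fixed transmission time and independent decoding errors. The stationary AoI has the law of the wait for a fresh delivery, and restarting the source splits this wait into a residual blocking time and one interdelivery time. Each expression then follows from a delivery rate and, for the NP scheme, a mean residual transmission time.

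\end{document}
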